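\documentclass[11pt,a4paper,parskip=half]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\Large From Harmonics to Short Exponential Sums: Approximation Rates for Trigonometric Polynomials and the Location of the Knots}
\author{Claude}
\date{Autonomous unpublished manuscript}

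\begin{document}
\maketitle

\begin{abstract}
We study how well a trigonometric polynomial with $K=2n+1$ consecutive harmonics can be approximated, uniformly on its period, by $M<K$ exponentials with free complex exponents. For the Dirichlet kernel we determine the least error up to factors polynomial in $K$, in terms of elliptic integrals. Up to such factors, the worst error over all trigonometric polynomials of degree $n$ and norm one, for $M>K/2$ terms, equals the error of the Dirichlet kernel for $2M-K$ terms. In particular, $K/2+\mathcal O(\log K\,\log(K/\delta))$ exponentials always give the relative accuracy $\delta$. As in the ESPIRA algorithm, the sums are obtained by rational interpolation of Fourier coefficients. Our index sets do not depend on the data, and the data are slightly perturbed at random. Finally, if $M/K$ has a limit in $(0,1)$, then the scaled exponents of all sums that approximate the Dirichlet kernel at the optimal exponential rate have the same limit distribution. It is supported on an explicit oval with two segments attached.\\[1ex]
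\textbf{Keywords:} exponential sums, Dirichlet kernel, ESPIRA, rational interpolation, Loewner matrices, discrete Zolotarev problem.\\
\textbf{AMS classification:} 41A20, 41A25, 41A30, 42A10, 31A15.
\end{abstract}

\section{Introduction}

An exponential sum with $M$ terms is a function
\begin{equation}\label{sum}
h(t)=\sum_{j=1}^M\gamma_j\,\ee^{\phi_jt},
\end{equation}
where the weights $\gamma_j\in\C\setminus\{0\}$ and the pairwise distinct exponents $\phi_j\in\C$ are free. For a continuous function $f$ on $[0,1]$, let $E_M(f)$ be the infimum of $\|f-h\|_\infty$ over all such sums with at most $M$ terms. Our subject is this quantity for trigonometric polynomials
\begin{equation}\label{trig}
f(t)=\sum_{k=-n}^n c_k\,\ee^{2\pi\ii kt},\qquad n\ge1 .
\end{equation}
Such an $f$ is already an exponential sum, with at most $K:=2n+1$ terms. The terms are orthogonal, so no harmonic can be replaced by a combination of the others. We ask what is gained by allowing complex exponents.

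The question comes from the paper of Derevianko, Plonka and Petz \cite{DPP}. Their ESPIRA algorithm computes exponential sums by applying the AAA algorithm \cite{NST} to discrete Fourier coefficients. Harmonics are the exceptional case of that method, since their coefficients have no rational structure, see \cite[Section 3.4]{DPP}. Yet the last example of \cite{DPP}, taken from Beylkin and Monz\'on \cite{BM05}, is the Dirichlet kernel
\[
D_n(t)=\frac1K\sum_{k=-n}^n\ee^{2\pi\ii kt},
\]
which consists of harmonics only. Its $101$ terms for $n=50$ are replaced by $44$ terms with an error of about $10^{-8}$, and the computed knots $\ee^{\phi_j}$ and weights form regular patterns. This suggests three questions.
\begin{itemize}
\item How short can an exponential sum for $D_n$ be, for a given accuracy?
\item Is the saving a peculiarity of $D_n$, or can every trigonometric polynomial be shortened?
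\item On which curves do the exponents lie?
\end{itemize}

The answers are expressed by the density
\begin{equation}\label{rho}
\rho_s(x):=\frac2\pi\arcsin\Big(\min\Big\{1,\frac{s}{|1-x^2|}\Big\}\Big),\qquad x\in\R,\quad 0<s\le1,
\end{equation}
and the two increasing functions
\begin{equation}\label{alphaPhi}
\alpha(s):=\int_{-1}^1\rho_s(x)\dd x,\qquad
\Phi(s):=\int_{\sqrt{1-s}}^{\sqrt{1+s}}\arccosh\frac{s}{|1-x^2|}\dd x ,
\end{equation}
with $\alpha(0)=\Phi(0)=0$ and $\alpha(1)=2$. Put $R:=K/2$. For $0\le m\le K$ let
\begin{equation}\label{epsm}
\eps_m:=\ee^{-R\,\Phi(s)},\qquad\text{where } R\,\alpha(s)=m .
\end{equation}
Further, let $W_M(n)$ be the supremum of $E_M(f)$ over all $f$ in (\ref{trig}) with $\|f\|_\infty\le1$. We prove that, for all $n\ge1$ and $0\le M<K$ and up to factors $K^{C}$ with an absolute constant $C$,
\[
E_M(D_n)\quad\text{equals}\quad\eps_M,\qquad\qquad W_M(n)\quad\text{equals}\quad\eps_{\max\{0,\,2M-K\}} .
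\]
Thus every trigonometric polynomial of large degree can be shortened to little more than half of its length. Beyond that point, the Dirichlet kernel governs the worst case. If $M/K$ tends to a limit in $(0,1)$, we also find the limit distribution of the exponents of every sequence of sums that approximates $D_n$ at the optimal exponential rate.

To our knowledge, none of the three questions has been answered before, and for arbitrary coefficients no uniform error bound with fewer than $K$ terms has been available. Error bounds for exponential sums usually rest on a special integral representation of $f$, see e.g.\ \cite{PRC}. For positive definite band-limited functions on an interval centred at the origin, Gaussian quadrature saves a factor of two \cite{BM02,XRY}. Our halving is another instance of the factor of two surveyed in \cite{Tre}, and it needs no positivity. Singular values of Hankel matrices give lower bounds for the error. The converse theorem of Adamyan, Arov and Krein concerns the half-line, and the finite analogue in \cite{KMS} concerns positive semidefinite Hankel matrices. For $D_n$ the singular values are related to the prolate matrix, whose eigenvalue asymptotics \cite{Sle} contain integrals of the same type as (\ref{alphaPhi}).

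We take from \cite{DP,DPP} the translation into rational approximation of Fourier coefficients. For $D_n$ it leads to a Zolotarev problem \cite{IT} on the integers. Sherstov \cite{She} found the degree needed for the sign function on consecutive integers up to constant factors. Beckermann and Gryson \cite{BG} described the root asymptotics of discrete Zolotarev problems by a constrained energy problem, in the line of \cite{Rak,DS}. The density (\ref{rho}) comes from a problem of this kind, but we verify all required properties directly. The main new step is Theorem \ref{thm:alg}, which transfers the solution for $D_n$ to arbitrary coefficients.

\textbf{Outline of the paper.}
Section 2 recalls the connection to rational functions and gives a lower bound for interpolation data $0$ and $1$. In Section 3 we construct the index sets on which all later results rest. Section 4 treats the Dirichlet kernel, and Section 5 treats arbitrary trigonometric polynomials. Section 6 is devoted to the location of the exponents.

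We write $A:=\{-n,\dots,n\}$ and $B:=\Z\setminus A$. The letter $C$ denotes absolute constants. The notation $X\lesssim Y$ means $X\le K^CY$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. Since $K\ge3$, constant factors are absorbed. For a finite set $S\subset\Z$ let $\pi_S(x):=\prod_{k\in S}(x-k)$. For $V(x)=\prod_j(x-j)^{\theta_j}$, with finitely many nonzero $\theta_j\in\{-1,0,1\}$, we put
\[
V^\sharp(k):=\prod_{j\ne k}|k-j|^{\theta_j},\qquad k\in\Z .
\]
This is the modulus of the value, the derivative or the residue of $V$ at $k$. Finally, $w(x):=1+x^2/K^4$.

\section{Fourier Coefficients and Rational Approximation}

\subsection{Exponential sums as rational functions}

Let $\hat h(k):=\int_0^1h(t)\,\ee^{-2\pi\ii kt}\dd t$. If no exponent in (\ref{sum}) lies in $2\pi\ii\Z$, then
\begin{equation}\label{dict}
\hat h(k)=\sum_{j=1}^M\frac{a_j}{k-\zeta_j},\qquad \zeta_j=\frac{\phi_j}{2\pi\ii},\quad a_j=\frac{\gamma_j(1-\ee^{\phi_j})}{2\pi\ii},
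\end{equation}
see \cite{DP}. We use this identity in the following form.

\begin{theorem}\label{thm:dict}
Let $f$ be as in $(\ref{trig})$, with $c_k:=0$ for $k\in B$. Let $\mathcal R_M$ be the set of rational functions of degree at most $M$ without poles in $\Z$. Then
\[
\inf_{r\in\mathcal R_M}\ \sup_{k\in\Z}|c_k-r(k)|\ \le\ E_M(f)\ \le\ \inf_{\substack{r\in\mathcal R_M\\ r(x)=\mathcal O(x^{-2})}}\ \sum_{k\in\Z}|c_k-r(k)| .
\]
The first inequality also holds if the error is measured in $L^1[0,1]$.
\end{theorem}

\begin{proof}
An arbitrarily small change of the exponents moves them out of $2\pi\ii\Z$. The first inequality then follows from (\ref{dict}) and $|c_k-\hat h(k)|\le\|f-h\|_{L^1}$.

Let $r(x)=\mathcal O(x^{-2})$ at infinity. A small perturbation of the poles makes them simple and changes the sum on the right arbitrarily little. Then (\ref{dict}) defines a sum $h$ with $\hat h(k)=r(k)$. The continuous function $f-h$ has an absolutely convergent Fourier series and hence equals it on $[0,1]$.
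\end{proof}

\subsection{A lower bound}

The next estimate uses the classical passage from the fourth to the third Zolotarev problem, cf.\ \cite{IT}.

\begin{theorem}\label{thm:low}
Let $I,J\subset\Z$ be disjoint sets with $m$ elements each, and let $Z:=\pi_I/\pi_J$. Assume that $r\in\mathcal R_{m-1}$ satisfies $|r-1|\le\eta$ on $I$ and $|r|\le\eta$ on $J$, where $\eta\le1/2$. Then
\[
\eta\ge\frac1{2m}\Big(\frac{\min_IZ^\sharp}{\max_JZ^\sharp}\Big)^{1/2}.
\]
\end{theorem}

\begin{proof}
Write $r=p/q$ with polynomials of degree less than $m$ and $q\neq0$ on $\Z$. Put $P:=q-p$ and
\[
X:=\max_{k\in I}\Big|\frac{q(k)}{\pi_I'(k)}\Big|,\qquad Y:=\max_{j\in J}\Big|\frac{q(j)}{\pi_J'(j)}\Big| .
\]
We have $|P|\le\eta|q|$ on $I$ and $|p|\le\eta|q|$ on $J$. Lagrange interpolation on these sets gives
\begin{equation}\label{up}
\Big|\frac{P(x)}{\pi_I(x)}\Big|\le\frac{m\eta X}{\dist(x,I)},\qquad
\Big|\frac{p(x)}{\pi_J(x)}\Big|\le\frac{m\eta Y}{\dist(x,J)},\qquad x\in\C .
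\end{equation}
Let $X$ and $Y$ be attained at $k_*\in I$ and $j_*\in J$. Since $|P|\ge|q|/2$ on $J$ and $|p|\ge|q|/2$ on $I$,
\begin{equation}\label{down}
\Big|\frac{P(j_*)}{\pi_I(j_*)}\Big|\ge\frac{Y}{2Z^\sharp(j_*)},\qquad
\Big|\frac{p(k_*)}{\pi_J(k_*)}\Big|\ge\frac{X\,Z^\sharp(k_*)}2 .
\end{equation}
Distinct integers have distance at least $1$, so
\begin{equation}\label{XY}
Y\le2m\eta\,X\,Z^\sharp(j_*),\qquad X\le2m\eta\,Y/Z^\sharp(k_*).
\end{equation}
Multiplying these inequalities proves the assertion.
\end{proof}

\section{Construction of the Index Sets}

\subsection{The potential}

We abbreviate $a:=\sqrt{1-s}$ and $b:=\sqrt{1+s}$. The density $\rho_s$ equals $1$ for $a\le|x|\le b$ and is smaller than $1$ elsewhere. Define
\[
u(z)=u_s(z):=\int_\R\log|z-t|\,\sgn(1-t^2)\,\rho_s(t)\dd t,\qquad z\in\C .
\]

\begin{theorem}\label{thm:pot}
Let $0<s\le1$. Then $\int_{|t|>1}\rho_s(t)\dd t=\alpha(s)$. The function $u$ is continuous, symmetric with respect to both axes, and tends to $0$ at infinity. For $z=x+\ii y$ with $y>0$,
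\begin{equation}\label{F}
\partial_xu-\ii\,\partial_yu=F(z):=-2\ii\arcsin\frac{s}{1-z^2},
\end{equation}
with the principal branch. On the real axis, $u=-2\Phi(s)$ for $|x|\le a$ and $u=0$ for $|x|\ge b$, while
\begin{equation}\label{uprime}
u'(x)=2\arccosh\frac{s}{|1-x^2|}>0\qquad\text{for } a<x<b,\ x\neq1 .
\end{equation}
\end{theorem}

\begin{proof}
For $\Im z>0$ the number $s/(1-z^2)$ avoids $(-\infty,0]\cup[1,\infty)$. Hence $F$ is analytic and has no zeros in the upper half-plane. It is $\mathcal O(|z|^{-2})$ at infinity and has only logarithmic singularities at $\pm1$, so it belongs to the Hardy space $H^2$. Its boundary values satisfy $\Im F(x)=-\pi\sgn(1-x^2)\rho_s(x)$. By the Schwarz formula,
\[
F(z)=\int_\R\frac{\sgn(1-t^2)\rho_s(t)}{z-t}\dd t ,
\]
which is (\ref{F}). Since $zF(z)\to0$, the signed density has integral zero. It is also even, bounded and $\mathcal O(t^{-2})$. This gives the symmetry, the continuity and the limit of $u$.

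Finally, $\partial_xu=2\Im\arcsin(s/(1-z^2))$. The boundary values of this function vanish where $|1-x^2|\ge s$. On $(a,b)$ they are given by (\ref{uprime}), because $s/(1-z^2)$ has positive imaginary part in the first quadrant. Integration from $+\infty$ completes the proof.
\end{proof}

Let $\mathcal K(\kappa)$ be the complete elliptic integral of the first kind with modulus $\kappa$. Differentiation of (\ref{alphaPhi}) gives
\begin{align*}
\alpha'(s)&=\frac2\pi\int_{-a}^a\frac{\dd x}{\sqrt{(a^2-x^2)(b^2-x^2)}}=\frac{4}{\pi b}\,\mathcal K\Big(\frac ab\Big),\\
\Phi'(s)&=\int_a^b\frac{\dd x}{\sqrt{(x^2-a^2)(b^2-x^2)}}=\frac1b\,\mathcal K\Big(\frac{\sqrt{2s}}b\Big).
\end{align*}
In particular,
\begin{equation}\label{small}
\alpha(s)\sim\frac2\pi\,s\log\frac1s,\qquad\Phi(s)\sim\frac\pi2\,s\qquad(s\to0).
\end{equation}
Moreover, $\Phi'(s)/\alpha'(s)\le C\log(2/(1-s))$ and $2-\alpha(s)\le C(1-s)$. So the derivative of $-\log\eps_m$ with respect to $m$ is at most $C\log(CK/(K-m))$. Integration over an interval of length one shows that
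\begin{equation}\label{lip}
\eps_{m+1}\asymp\eps_m\qquad(0\le m\le K-1).
\end{equation}

\subsection{Rounding to the integers}

Fix an integer $1\le m\le K$, and let $s$ be given by $R\alpha(s)=m$. We define
\[
G(x):=\int_{-\infty}^x\sgn(R^2-t^2)\,\rho_s(t/R)\dd t,\qquad
\theta_k:=\big\lfloor G(k+\tfrac12)+\tfrac14\big\rfloor-\big\lfloor G(k-\tfrac12)+\tfrac14\big\rfloor,
\]
and
\begin{equation}\label{IJ}
I:=\{k\in\Z:\theta_k=1\},\qquad J:=\{k\in\Z:\theta_k=-1\},\qquad Z:=\pi_I/\pi_J .
\end{equation}

\begin{theorem}\label{thm:sets}
The sets $I\subset A$ and $J\subset B\cap[-2K^2,2K^2]$ have $m$ elements each. Uniformly in $k\in\Z$,
\begin{equation}\label{Zall}
Z^\sharp(k)\asymp\ee^{R\,u(k/R)},\qquad\text{and hence}\qquad \eps_m^2\lesssim Z^\sharp(k)\lesssim1 .
\end{equation}
Furthermore,
\begin{equation}\label{Zfree}
Z^\sharp(k)\lesssim\eps_m^2\quad(k\in A\setminus I),\qquad Z^\sharp(k)\gtrsim1\quad(k\in B\setminus J).
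\end{equation}
\end{theorem}

\begin{proof}
1. The increment of $G$ over the cell $[k-\frac12,k+\frac12]$ lies in $[0,1]$ for $k\in A$ and in $[-1,0]$ for $k\in B$. Thus $\theta_k\in\{0,1\}$ on $A$ and $\theta_k\in\{0,-1\}$ on $B$. Since $G(R)-G(-R)=m$ is an integer, $\#I=m$.

We have $G(\pm\infty)=0$ and $\rho_s(x)\le1/(x^2-1)$ for $|x|>1$. Therefore $|G(x)|\le K^2/(3|x|)$ for $|x|\ge K$. It follows that $\theta_k=0$ for $|k|>2K^2$ and that $\sum_k\theta_k=0$, so $\#J=m$.

2. Let $\Delta(x):=\sum_{k\le x}\theta_k-G(x)$. Then $|\Delta|<1$ at half-integers, $|\Delta|\le2$ everywhere, and $\Delta(x)=-G(x)$ for $|x|>2K^2$. Consequently
\begin{equation}\label{Delta}
\|\Delta\|_{L^\infty(\R)}\le2,\qquad\|\Delta\|_{L^2(\R)}\le5K .
\end{equation}
Put $\lambda(t):=\log\max\{1,|t|\}$, so that $\log Z^\sharp(k)=\sum_j\theta_j\lambda(k-j)$. Integration by parts gives
\[
\log Z^\sharp(k)-\int_\R\lambda(k-t)\dd G(t)=\int_{|t-k|>1}\frac{\Delta(t)}{k-t}\dd t .
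\]
By (\ref{Delta}), the range $|t-k|\le K^2$ contributes at most $8\log K$. The remaining range contributes at most $5\sqrt2$, by the Cauchy--Schwarz inequality. The integral on the left differs by at most $2$ from $\int\log|k-t|\dd G(t)=R\,u(k/R)$. Since $-2\Phi(s)\le u\le0$ on $\R$, we obtain (\ref{Zall}).

3. If $k\in A\setminus I$, then the increment of $G$ over the cell of $k$ is smaller than $1$. Hence $|k|\le aR+\frac12$. By (\ref{uprime}), $|u'(x)|\le2\log(2K)$ for $|x|\le n/R=1-1/K$. Therefore $R\,u(k/R)\le-2R\,\Phi(s)+\log(2K)$. In the same way, $k\in B\setminus J$ implies $|k|\ge bR-\frac12$ and $R\,u(k/R)\ge-\log(2K)$. This proves (\ref{Zfree}).
\end{proof}

We will also need to distribute the remaining indices of $A$. List the elements of $A\setminus I$ in increasing order and assign them alternately to sets $A_1$ and $A_2$, starting with $A_1$. Then $\Omega:=\pi_{A_2}/\pi_{A_1}$ satisfies, uniformly in $k\in\Z$,
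\begin{equation}\label{Omega}
\Omega^\sharp(k)\asymp\begin{cases}1,&K-m\text{ even},\\ (1+|k|)^{-1},&K-m\text{ odd}.\end{cases}
\end{equation}
To see this, group the alternating sum $\log\Omega^\sharp(k)$ into pairs of neighbouring terms. The pairs contribute at most the total variation of $j\mapsto\lambda(k-j)$ on $A$, which is at most $2\log K$. In the odd case one term $-\lambda(k-j)$ with $j\in A$ remains.

\section{Approximation of the Dirichlet Kernel}

\begin{theorem}\label{thm:dir}
For all $n\ge1$ and $0\le M<K$ we have $E_M(D_n)\asymp\eps_M$.
\end{theorem}

\begin{proof}
The Fourier coefficients of $KD_n$ are $1$ on $A$ and $0$ on $B$. Apply Theorems \ref{thm:dict} and \ref{thm:low} with the sets (\ref{IJ}) for $m=M+1$. By (\ref{Zall}) and (\ref{lip}), $E_M(D_n)\gtrsim\eps_{M+1}\asymp\eps_M$.

For $M\le2$ the upper bound holds with $h=0$, since $\eps_M\asymp1$. For $M\ge3$ we take the sets (\ref{IJ}) for $m=M-2$ and put
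\begin{equation}\label{rdir}
r:=\frac{\pi_J}{\pi_J+\ii\,\eps_m^{-1}w\,\pi_I}=\frac1{1+\ii\,\eps_m^{-1}wZ}.
\end{equation}
This function has degree $M$, has no real poles and is $\mathcal O(x^{-2})$. It equals $1$ on $I$ and $0$ on $J$. Since $Z$ is real on $\R$, (\ref{Zfree}) yields
\begin{align*}
|r(k)-1|&\le\eps_m^{-1}w(k)\,|Z(k)|\lesssim\eps_m&&(k\in A\setminus I),\\
|r(k)|&\le\frac{\eps_m}{w(k)\,|Z(k)|}\lesssim\frac{\eps_m}{w(k)}&&(k\in B\setminus J).
\end{align*}
As $\sum_k1/w(k)\lesssim1$, Theorem \ref{thm:dict} gives $E_M(D_n)\lesssim\eps_{M-2}\asymp\eps_M$.
\end{proof}

\begin{example}
For $n=50$ and $M=44$, the values used in \cite{BM05,DPP}, we have $s\approx0.33$ and $\eps_{44}\approx5\cdot10^{-12}$. The value $\eps_M\approx10^{-8}$ is reached near $M=34$. This suggests that sums with fewer than $44$ terms can attain the accuracy reported there. It is only an indication, because the factor $K^C$ is not negligible for $K=101$.
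\end{example}

\section{Approximation of Arbitrary Trigonometric Polynomials}

\subsection{Rational interpolation of perturbed coefficients}

A rational function of degree $d$ can be expected to interpolate $2d+1$ values. About $K/2$ poles should therefore reproduce the coefficients $c_k$ on $A$. The difficulty is to keep the interpolant small at all other integers. We prescribe small values on $J$ and perturb all data at random, see Algorithm \ref{alg}. As in ESPIRA, the interpolant is given by a kernel vector of a Loewner matrix. Here the index sets are fixed in advance.

\begin{algorithm}[ht]\caption{Shortening a trigonometric polynomial}\label{alg}
\small
\textbf{Input:} coefficients $c_k$, $k\in A$, with $|c_k|\le1$, and a number $M$ with $n+5\le M\le2n$.
\begin{enumerate}
\item Put $m:=2M-K-7$ and $d:=M-4$. Form $I,J,A_1,A_2$ as in Section 3.2, and let
\[
T:=A\cup J,\qquad S:=A_1\cup J .
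\]
Then $\#T=2d+1$ and $\#S=d+1$.
\item For $k\in T$ set $y_k:=w(k)^2c_k+\eps_m\xi_k$, where $c_k=0$ on $J$ and the $\xi_k$ are independent and uniformly distributed in the unit disk.
\item Compute a vector $(v_k)_{k\in S}\neq0$ in the kernel of $\big(\frac{y_l-y_k}{l-k}\big)_{l\in T\setminus S,\,k\in S}$, and put
\[
r(x):=\sum_{k\in S}\frac{v_ky_k}{x-k}\Big/\sum_{k\in S}\frac{v_k}{x-k}.
\]
\end{enumerate}
\textbf{Output:} the rational function $r/w^2$, which yields an exponential sum as in Theorem \ref{thm:dict}.
\end{algorithm}

\begin{theorem}\label{thm:alg}
For every input of Algorithm $\ref{alg}$, with probability at least $1-2/K$, the function $r/w^2$ belongs to $\mathcal R_M$, is $\mathcal O(x^{-2})$, and satisfies
\[
\sum_{k\in\Z}\Big|c_k-\frac{r(k)}{w(k)^2}\Big|\lesssim\eps_m .
\]
\end{theorem}

\begin{proof}
1. With $v_k=q(k)/\pi_S'(k)$, step 3 amounts to finding polynomials $p,q$ of degree at most $d$, not both zero, such that
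\begin{equation}\label{lin}
p(k)=y_k\,q(k),\qquad k\in T ,
\end{equation}
and to putting $r=p/q$. This system has $2d+1$ equations and $2d+2$ unknowns. We take the solution given by the signed maximal minors. Then the coefficients of $p$ and $q$ are polynomials in the data, of degree at most one in each $y_k$.

Suppose for a moment that the data are values of a reduced fraction $p_0/q_0$ with $\deg p_0=\deg q_0=d$ and without zeros or poles in $\Z$. Then (\ref{lin}) forces $pq_0=p_0q$. So the system has full rank, and our solution is a nonzero multiple of $(p_0,q_0)$. Hence $p(l)$ and $q(l)$, $l\in\Z$, and the coefficient of $x^d$ in $q$ are nonzero polynomials in the data. Almost surely none of them vanishes. In that case $r$ is unique, $r(k)=y_k$ on $T$, and $r/w^2$ lies in $\mathcal R_M$ and is $\mathcal O(x^{-4})$.

2. Fix $k\in S$ and let a dot denote the derivative with respect to $y_k$. Differentiating (\ref{lin}) shows that $\dot pq-p\dot q$ equals $q(k)^2$ at $k$ and vanishes on $T\setminus\{k\}$. Its degree is at most $2d$. Therefore
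\begin{equation}\label{sens}
\frac{\dot p(l)}{p(l)}-\frac{\dot q(l)}{q(l)}=\frac{q(k)^2}{p(l)\,q(l)}\,\frac{\pi_T(l)}{\pi_T'(k)\,(l-k)},\qquad l\in B\setminus J .
\end{equation}
Given the other data, each quotient on the left is either zero or of the form $1/(y_k-y^*)$. Since $y_k$ is uniform in a disk of radius $\eps_m$, the modulus of such a quotient exceeds $\Lambda/\eps_m$ with probability at most $\Lambda^{-2}$. We choose $\Lambda_l:=2K(1+|l|)$ and note that $2\,\#S\sum_l\Lambda_l^{-2}\le2/K$. With probability at least $1-2/K$, (\ref{sens}) thus implies
\begin{equation}\label{qk}
|q(k)|^2\le\frac{2\Lambda_l}{\eps_m}\,|p(l)\,q(l)|\,\frac{|\pi_T'(k)|\,|l-k|}{|\pi_T(l)|}\qquad\text{for all } k\in S,\ l\in B\setminus J .
\end{equation}

3. Lagrange interpolation of $p$ on $S$ gives
\[
|p(l)|\le|\pi_S(l)|\sum_{k\in S}\frac{|y_k|\,|q(k)|}{|\pi_S'(k)|\,|l-k|}.
\]
Let $V:=\pi_{T\setminus S}/\pi_S=Z\,\Omega$. Then $|\pi_S(l)|^2/|\pi_T(l)|=1/V^\sharp(l)$ and $|\pi_T'(k)|/|\pi_S'(k)|^2=V^\sharp(k)$. We insert (\ref{qk}), divide by $|p(l)q(l)|^{1/2}$ and take squares. This yields
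\begin{equation}\label{key}
|r(l)|\le\frac{2\Lambda_l}{\eps_m}\bigg(\sum_{k\in S}|y_k|\,\Big(\frac{V^\sharp(k)}{V^\sharp(l)\,|l-k|}\Big)^{1/2}\bigg)^2 .
\end{equation}

4. The number $K-m$ is odd. By (\ref{Zfree}), (\ref{Omega}) and $|k|\le2K^2$,
\[
V^\sharp(l)\,|l-k|\gtrsim\frac{|l-k|}{1+|l|}\ge\frac1{2+|k|}\gtrsim1 .
\]
For $k\in A_1$ we have $|y_k|\le3$ and $V^\sharp(k)\lesssim\eps_m^2$. For $k\in J$ we have $|y_k|\le\eps_m$ and $V^\sharp(k)\lesssim1$. The sum in (\ref{key}) is therefore $\lesssim\eps_m$, and
\[
|r(l)|\lesssim(1+|l|)\,\eps_m,\qquad l\in B\setminus J .
\]
On $T$ we have $|c_k-r(k)/w(k)^2|\le\eps_m$ by construction. Since $\sum_l(1+|l|)/w(l)^2\lesssim1$, the assertion follows.
\end{proof}

\begin{remark}
The averaging over a single variable in step 2 is borrowed from the theory of random operators, cf.\ Aizenman and Molchanov \cite{AM}. The right-hand side of (\ref{qk}) still contains the unknown value $p(l)$. The argument closes because this value enters the bound for $|q(k)|$ only through a square root.
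\end{remark}

\subsection{The worst case}

\begin{theorem}\label{thm:worst}
For all $n\ge1$ and $0\le M<K$ we have
\[
W_M(n)\asymp\eps_{\max\{0,\,2M-K\}} .
\]
The lower bound is attained by a trigonometric polynomial with coefficients in $\{0,1/K\}$.
\end{theorem}

\begin{proof}
If $\|f\|_\infty\le1$, then $|c_k|\le1$. For $M\ge n+5$ the upper bound follows from Theorems \ref{thm:alg} and \ref{thm:dict} together with (\ref{lip}). For smaller $M$ the right-hand side is $\asymp1$, and $h=0$ suffices.

For the lower bound let first $M\ge n$, and take the sets of Section 3.2 for $m=2M+2-K$. Now $K-m$ is even. The disjoint sets $I':=I\cup A_1$ and $J':=J\cup A_2$ have $M+1$ elements each, and $\pi_{I'}/\pi_{J'}=Z/\Omega$. By (\ref{Zall}) and (\ref{Omega}), $\eps_m^2\lesssim(Z/\Omega)^\sharp\lesssim1$ on $\Z$. Put
\[
f(t):=\frac1K\sum_{k\in I'}\ee^{2\pi\ii kt}.
\]
Theorems \ref{thm:dict} and \ref{thm:low}, applied to $Kf$, give $E_M(f)\gtrsim\eps_{2M+2-K}$, and (\ref{lip}) applies again. For $M<n$ we use the polynomial constructed for $M=n$.
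\end{proof}

We now express these results by the number of terms. Let $M_D(n,\delta)$ be the least $M$ with $E_M(D_n)\le\delta$, and let $M_W(n,\delta)$ be the least $M$ with $W_M(n)\le\delta$.

\begin{theorem}\label{thm:count}
For all $n\ge1$ and $0<\delta<1$,
\[
M_W(n,\delta)\le n+C\log K\,\log(K/\delta).
\]
Let $n\to\infty$ and $\delta=\ee^{-\ell}$. If $\ell/\log n\to\infty$ and $\ell/n\to0$, then
\[
M_D(n,\delta)\sim\frac4{\pi^2}\,\ell\log\frac n\ell,\qquad M_W(n,\delta)-n\sim\frac2{\pi^2}\,\ell\log\frac n\ell .
\]
If $\ell/n\to\Phi(s)$ with $0<s<1$, then $M_D(n,\delta)\sim\alpha(s)\,n$ and $M_W(n,\delta)\sim(1+\alpha(s)/2)\,n$.
\end{theorem}

\begin{proof}
By (\ref{small}) we have $\alpha(s)\le Cs\log(2/s)$ and $\Phi(s)\ge s/C$ on $(0,1]$. Hence $-\log\eps_m\ge m/(C\log K)$ for $1\le m\le K$. The first assertion now follows from Theorem \ref{thm:worst} and $W_K(n)=0$.

In the two limit cases, Theorems \ref{thm:dir} and \ref{thm:worst} show that each of $M_D$ and $2M_W-K$ is of the form $R\alpha(\sigma)+\mathcal O(1)$ with $R\Phi(\sigma)=\ell+\mathcal O(\log K)$. It remains to apply (\ref{small}) in the first case and continuity in the second.
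\end{proof}

\begin{remark}
1. Integration by parts gives
\[
\Phi(1)=\int_0^{\sqrt2}\frac{2\dd x}{(1+x)\sqrt{2-x^2}}=2\log(1+\sqrt2).
\]
Thus $E_{K-1}(D_n)\asymp W_{K-1}(n)\asymp(1+\sqrt2)^{-K}$. This has a consequence for the recovery problem in \cite{DPP}. For $K$ consecutive knots on the DFT grid, the Vandermonde matrix has orthogonal columns. Nevertheless, no method can certify the order $K$ from samples whose relative errors are allowed to reach $K^C(1+\sqrt2)^{-K}$, however many samples are taken in $[0,1]$.

2. The halving is not restricted to periodic functions. Let $f(t)=\int_{-n}^n\ee^{2\pi\ii\zeta t}\dd\mu(\zeta)$ with a complex measure of total variation at most $1$. Then $n+o(n)$ terms, half of the Nyquist number $2n$, suffice for any accuracy $\ee^{-o(n)}$ on $[0,1]$.

Indeed, let $\ell=o(n)$ with $\ell/\log n\to\infty$, and put $\tau:=\sqrt{\ell/n}$ and $L:=1+2\tau$. Let $\psi$ be the convolution of the indicator function of $[-\tau,1+\tau]$ with the Gaussian density of variance $\tau^2/(2\ell)$. The translates of $\psi$ by $L\Z$ sum to $1$, and $\psi\ge1-\ee^{-\ell}$ on $[0,1]$. Hence the $L$-periodization of $f\psi$ is bounded by $1$ and differs from $f$ on $[0,1]$ by at most $2\ee^{-\ell}$. For $|k|>Ln$, its $k$-th Fourier coefficient has modulus at most $\exp(-\pi^2\tau^2(|k|/L-n)^2/\ell)$. Truncation at degree $L(n+\ell/\tau)=n+o(n)$ therefore costs $\mathcal O(\sqrt n\,\ee^{-\ell})$. Now rescale the period and apply Theorem \ref{thm:count}.
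\end{remark}

\section{Location of the Knots}

We return to the Dirichlet kernel. Fix $0<s<1$, write $\Phi=\Phi(s)$, and let
\[
\Gamma_s:=\{z\in\C:\ u_s(z)=-\Phi\}.
\]
By (\ref{F}), $\partial_xu>0$ in the open first quadrant, and $u(\ii y)$ increases from $-2\Phi$ to $0$ for $0\le y<\infty$. Hence the part of $\Gamma_s$ in that quadrant is a graph over a segment of the imaginary axis. So $\Gamma_s$ is a Jordan curve, symmetric with respect to both axes, with interior $\{u<-\Phi\}$. It is analytic off the real axis, because $F\neq0$.

The curve meets the real axis at the points $\pm x_s$ determined by
\[
\int_a^{x_s}\arccosh\frac{s}{|1-x^2|}\dd x=\frac\Phi2 .
\]
The substitution $v=|1-x^2|$ shows that the integral over $(a,1)$ is larger than the one over $(1,b)$. Therefore $a<x_s<1$. We define the measure
\begin{equation}\label{nu}
\dd\nu_s:=\frac1\pi\Big|\arcsin\frac{s}{1-z^2}\Big|\,|\mathrm dz|\ \ \text{on }\Gamma_s,\qquad
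\dd\nu_s:=\mathrm dx\ \ \text{on }[-1,-x_s]\cup[x_s,1].
\end{equation}

The proof of the next theorem uses the compactness theorem for subharmonic functions \cite[Theorem 4.1.9]{Hor}. Let $v_n$ be subharmonic in a connected open set and locally uniformly bounded above. Then either $v_n\to-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $v$. Along that subsequence, $\limsup_n\sup_Qv_n\le\sup_Qv$ for every compact set $Q$.

\begin{theorem}\label{thm:curve}
Let $0<s<1$ and $M_n/n\to\alpha(s)$. Let $h_n$ be any exponential sums with at most $M_n$ terms such that
\begin{equation}\label{near}
\limsup_{n\to\infty}\frac1n\log\|D_n-h_n\|_{L^1[0,1]}\le-\Phi(s).
\end{equation}
Then their exponents $\phi_{j}$ satisfy
\[
\frac1R\sum_j\delta_{\phi_{j}/(2\pi\ii R)}\longrightarrow\nu_s
\]
weakly, and $\nu_s$ has total mass $\alpha(s)$.
\end{theorem}

By Theorem \ref{thm:dir}, such sums exist, even for the uniform norm, and the rate in (\ref{near}) cannot be improved.

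\begin{proof}
1. After a negligible perturbation, no exponent lies in $2\pi\ii\Z$. By (\ref{dict}), the Fourier coefficients of $Kh_n$ are the values of a function $r=p/q$, where the zeros of $q$ are the numbers $\phi_j/(2\pi\ii)$. Take the sets (\ref{IJ}) for $m=M_n+1$. Their parameters $s_n$ tend to $s$, and $u_{s_n}\to u=u_s$ uniformly, by (\ref{uprime}) and the maximum principle.

We use the notation of the proof of Theorem \ref{thm:low} and scale $p$ and $q$ so that $X=1$. By (\ref{near}) we can take $\eta=\ee^{-R\Phi+o(R)}$. Then (\ref{XY}) and (\ref{Zall}) give $Y=\ee^{-R\Phi+o(R)}$.

2. The functions
\[
v_n(z):=\frac1R\log\Big|\frac{P(Rz)}{\pi_I(Rz)}\Big|+\Phi,\qquad
\tilde v_n(z):=\frac1R\log\Big|\frac{p(Rz)}{\pi_J(Rz)}\Big|+2\Phi
\]
are subharmonic in the connected open sets $(\C\cup\{\infty\})\setminus[-1,1]$ and $\C\setminus\{x\in\R:|x|\ge1\}$, respectively. By (\ref{up}) they are at most $o(1)$, locally uniformly in these sets. The same bound holds for $v_n(j_*/R)$ and $\tilde v_n(k_*/R)$. On the other hand, (\ref{down}) and (\ref{Zall}) give
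\[
v_n(j_*/R)\ge-u(j_*/R)-o(1),\qquad\tilde v_n(k_*/R)\ge u(k_*/R)+2\Phi-o(1).
\]
Since $-2\Phi\le u\le0$ on $\R$, both values tend to $0$, while $u(j_*/R)\to0$ and $u(k_*/R)\to-2\Phi$.

By Theorem \ref{thm:pot}, the limit points of $j_*/R$ lie in $\{|x|\ge b\}\cup\{\infty\}$, and those of $k_*/R$ lie in $[-a,a]$. These are interior points of the respective domains. So every subsequence of $(v_n)$ or $(\tilde v_n)$ has a further subsequence whose limit is subharmonic, nonpositive, and zero at an interior point. By the maximum principle this limit vanishes identically. Hence $v_n\to0$ and $\tilde v_n\to0$ locally in area measure on $\C$.

3. For nonreal $z$, integration by parts and (\ref{Delta}) give
\[
\big|\log|Z(Rz)|-R\,u_{s_n}(z)\big|\le\int_\R\frac{|\Delta(t)|}{|Rz-t|}\dd t=\mathcal O\big(\sqrt{K/|\Im z|}\big).
\]
Thus, locally in measure,
\[
\frac1R\log\Big|\frac{P}{\pi_I}(Rz)\Big|\to-\Phi,\qquad\frac1R\log\Big|\frac{p}{\pi_I}(Rz)\Big|\to-2\Phi-u(z).
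\]
The two limits differ outside the null set $\Gamma_s$. Since $q=P+p$, the corresponding expression for $q$ converges to their maximum.

The bound $|\Delta|\le2$ also shows that $R^{-1}\sum_{k\in I}\delta_{k/R}$ converges weakly to $\rho_s(t)\dd t$ on $[-1,1]$. With $U(z):=\int_{-1}^1\log|z-t|\,\rho_s(t)\dd t$ we conclude that, locally in measure,
\begin{equation}\label{limit}
\frac1R\log\frac{|q(Rz)|}{R^m}\longrightarrow U(z)-\Phi+\max\{0,-\Phi-u(z)\}.
\end{equation}
Lagrange interpolation on $I$ and $X=1$ give $|q(Rz)|\le m\,(R(1+|z|))^{m-1}$. So the subharmonic functions on the left of (\ref{limit}) are locally uniformly bounded above. By compactness, (\ref{limit}) holds in $L^1_{\rm loc}(\C)$, and the Riesz measures converge.

4. On the left of (\ref{limit}), the Riesz measure is the normalized counting measure in the assertion. It remains to compute the Riesz measure of the limit function.

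Outside $\Gamma_s$ this function is $U-\Phi$. It contributes $\rho_s(x)\dd x=\mathrm dx$ on $x_s<|x|\le1$. Inside $\Gamma_s$ it is $U-u-2\Phi$, which is harmonic there because $x_s<1$. Across the nonreal part of $\Gamma_s$ its normal derivative jumps by $|\nabla u|=2|\arcsin(s/(1-z^2))|$, which contributes $|\nabla u|\,|\mathrm dz|/(2\pi)$. The points $\pm x_s$ carry no mass, since the function is continuous. Thus the Riesz measure is $\nu_s$.

The limit function grows like $\alpha(s)\log|z|$, so $\nu_s$ has mass $\alpha(s)$. The counting measures have mass at most $\alpha(s)+o(1)$. Hence no mass escapes to infinity.
\end{proof}

\begin{remark}
1. The upper arc of $\Gamma_s$ corresponds to decaying terms and the lower arc to growing terms. On the two segments the exponents have the density of the harmonics of $D_n$. In this asymptotic sense, an optimal sum keeps the outermost harmonics and replaces all others by the oval. For $s\to0$, the function $-u_s/(2\Phi(s))$ tends in the upper half-plane to the harmonic measure of $[-1,1]$, so the level $1/2$ of the limit is the unit semicircle. This agrees with the picture for Zolotarev problems on continua, where the poles of sign approximants follow the middle level line, see \cite{TW}.

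2. For the explicit function (\ref{rdir}) with $M=M_n$ we can also describe the weights. Let $Rz$ be a pole, with $z$ in a fixed compact subset of the upper half-plane. By (\ref{Delta}), the logarithmic derivative of $wZ$ at $Rz$ is $F(z)+o(1)$. So the pole is simple and has the residue $-1/F(z)+o(1)$. Since $\ee^{2\pi\ii Rz}\to0$, (\ref{dict}) shows that its weight in the sum for $D_n$ satisfies
\[
K\gamma=\frac{\pi}{\arcsin(s/(1-z^2))}+o(1).
\]
These weights therefore lie asymptotically on an explicit curve as well.
\end{remark}

\section{Conclusions}

We have determined, up to factors polynomial in $K=2n+1$, the least uniform error of $M$-term exponential sums for the Dirichlet kernel and for the worst trigonometric polynomial of degree $n$. Both are given by the same function $\eps_m$, at $m=M$ and at $m=\max\{0,2M-K\}$, respectively. The upper bounds come from rational interpolation of Fourier coefficients at index sets that depend only on $n$ and $M$. For $M$ proportional to $n$, the exponents of all sums that approximate $D_n$ at the optimal rate have the limit distribution (\ref{nu}).

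We have not optimized the polynomial factors, and the results are sharp only for errors that decay faster than every power of $n$. We have not studied Algorithm \ref{alg} in floating point arithmetic, and we do not prove that the greedy index choice of ESPIRA satisfies (\ref{near}). The contours observed in \cite{BM05,DPP} for the Bessel function $J_0$ are not covered by our results.

\end{document}
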